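# The Price of Memory Sharing in Online Kernel Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Liao showed that $K$ kernels can share one buffer of examples at almost no cost in a small-loss regret bound. We ask whether sharing remains free when each kernel is cheap on its own, as a kernel of low rank is. Suppose that a single kernel can be learned with regret $\tilde O(r)$ from $r$ stored examples. For the logistic and square losses, we prove that the optimal regret with a shared buffer of size $B$ is $\tilde\Theta\big(r(T/B)^{r/(r+1)}\big)$, provided that $K\ge rT\ln T$ and that $B$ exceeds $r$ by a polylogarithmic factor. The memory needed by one kernel thus becomes the exponent of the regret. For fixed $r$ we determine the rate for every $K$. Learnability itself survives, since $r$ stored examples are necessary and sufficient for sublinear regret. The upper bound comes from a cascade that tests all kernels on one random sample of rounds. The lower bound holds for every algorithm that accesses instances through kernel values, even if it remembers all the values it has seen.

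## 1 Introduction

In online kernel selection, a learner is given kernels $\kappa_1,\dots,\kappa_K$. In round $t$ it receives an instance $x_t$, predicts $\hat y_t$, and observes a label $y_t$. Let $\mathbb H_i$ be the ball of radius $U$ in the reproducing kernel Hilbert space of $\kappa_i$. The learner tries to control

$$\mathrm{Reg}(f)=\sum_{t=1}^T\ell(\hat y_t,y_t)-L_T(f),\qquad L_T(f)=\sum_{t=1}^T\ell(f(x_t),y_t),$$

for all $i$ and $f\in\mathbb H_i$, while storing at most $B$ examples.

Li and Liao [1] let all kernels use the same buffer. For the logistic loss their leading term is $O(UL_T(f)/\sqrt B)$, and $K$ enters only through a lower-order term. Sharing is therefore essentially free for this bound. They leave spectral complexities, such as the effective dimension, for future study.

For one kernel, spectral complexities give a far better trade-off. If the kernel matrix has rank $r$, then $r$ stored examples yield regret $O(r\ln(UT))$, even when $L_T(f)=\Theta(T)$. However, different kernels may need different examples, and separate buffers hold $Kr$ of them. This raises two questions.

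- **Q1.** If one kernel needs $r$ stored examples, what is the optimal regret of $K$ kernels with a shared buffer of size $B$?
- **Q2.** How large must the shared buffer be for the regret to be sublinear?

We answer both for the logistic and square losses. Throughout, $\tilde O$ hides factors polylogarithmic in $T$, $K$ and $U$.

1. Suppose that a single-kernel learner stores $r$ examples and has regret $\tilde O(r)$ on every interval. With $B=\Omega(r\ln^2T)$, we achieve (Theorem 1)
$$\mathbb E[\mathrm{Reg}(f)]=\tilde O\Big(r\min\Big\{(T/B)^{\frac r{r+1}},\ 1+\frac{rK}B\Big\}\Big).$$
2. On such problems, every algorithm can be forced to suffer (Theorem 3)
$$\mathbb E[\mathrm{Reg}(f)]=\Omega\Big(\min\Big\{r\,(T/B)^{\frac r{r+1}},\ \frac K{B\ln T}\Big\}\Big).$$
The hard kernels have rank at most $r+1$.
3. For fixed $r$ and polynomial $K$, a buffer of size $r$ gives sublinear regret (Theorem 2). A buffer of size $r-1$ can force linear regret (Theorem 3).
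4. The obstacle persists for $U=1$. Kernels of rank $O(\ln^2T)$ can then force regret $\tilde\Omega((T/B)^{3/4})$ (Theorem 4).

In particular, for fixed $r$, polylogarithmic regret requires $B=\tilde\Omega(\min\{K,T\})$. At that level of regret, sharing is no better than keeping separate buffers or storing everything.

The exponent has a simple origin. A random sample of $B$ rounds from a window of length $\tau$ contains the $r$ examples that a given kernel needs with probability about $(B/\tau)^r$. Finding the kernel then costs $(\tau/B)^r$, and restarting in every window costs $T/\tau$. The two costs balance at $(T/B)^{r/(r+1)}$.

## 2 Related Work

Li and Liao [2] studied the worst-case trade-off between memory and regret in online kernel selection, and [1] made it data-dependent. When $L_T(f)=\Theta(T)$ and $B$ is polylogarithmic, their bounds improve on $T$ only by logarithmic factors. For a single kernel, bounds in terms of the effective dimension appear in [3, 4, 5]. For example, [3] obtains regret $O(\ln^2T)$ with $O(\ln T)$ examples under exponential eigenvalue decay. Our single-kernel Lemma 3 follows this line, using the dictionary rule of [6].

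Memory-bounded prediction with expert advice (PEA) was studied in [7, 8]. With space $S$, the optimal regret is $\tilde\Theta(\sqrt{KT/S})$, which is trivial for $K\ge ST$. There the scarce resource is the space for scores. Here scores are free, but an expert cannot be evaluated unless its examples are stored. Closest in spirit is the work of Bhattacharjee and Mahajan [9], who compete with experts that each remember a bounded number of facts. They prove mistake bounds with a constant factor more memory, given either an oracle for the experts' memories or value-based experts.

Several of our tools are borrowed. Layers that each remove a fraction of the remaining regret come from online greedy maximization and boosting [10, 11]. Scoring experts from occasional observations comes from label-efficient prediction [12]. Protecting a designated expert is the theme of [13], and multiple time scales are used in [7, 8]. Lower bounds under access through kernel values were proved for batch learning in [14]. For $r=1$, our hard distribution resembles the needle problem in streaming and has the same trade-off [15].

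## 3 Problem Setup

Let $T\ge2$, $U\ge1$ and $\kappa_i(x,x)\le1$. The sequence of examples is fixed before the algorithm draws its random bits. We consider two losses, each with a prediction range $\mathcal D$:

- the logistic loss $\ln(1+e^{-yu})$, with $y\in\{\pm1\}$ and $\mathcal D=[-\ln T,\ln T]$;
- the square loss $(u-y)^2$, with $y\in[-1,1]$ and $\mathcal D=[-1,1]$.

On $\mathcal D$ both are at most $8\ln(T+1)$. We write $L_I(\cdot)$ for cumulative loss on an interval $I\subseteq[T]$.

**Definition 1 (Buffer Algorithm).** A $B$-buffer algorithm starts with $S_1=\emptyset$. In round $t$ it receives $\kappa_i(x_s,x_t)$ for all $i\in[K]$ and $s\in S_t\cup\{t\}$. It then predicts, observes $y_t$, and chooses $S_{t+1}\subseteq S_t\cup\{t\}$ with $|S_{t+1}|\le B$. It may randomize and may remember any number it has seen.

The algorithms of [1] are of this type. Algorithms that read the coordinates of $x_t$, such as random feature methods, are not.

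**Definition 2 (Base Learner).** A base learner $\mathcal A$ of size $r$ is a deterministic $r$-buffer algorithm for one kernel that predicts in $\mathcal D$ and never removes an example. Let $\mathcal A_{i,I}$ denote its run with $\kappa_i$, started afresh on $I$. The kernel $\kappa_i$ is *$(r,c)$-learnable* by $\mathcal A$ on the given sequence if

$$L_I(\mathcal A_{i,I})-L_I(f)\le c\qquad\text{for all intervals }I\text{ and all }f\in\mathbb H_i.$$

Our algorithms know $T$, $\mathcal A$, $r$ and $c$. In the upper bounds we assume $K\ge2$ and increase $c$, if necessary, so that $c\ge8\ln(T+1)$. Only the competitor's kernel has to be learnable.

## 4 Algorithmic Framework

The algorithm has $M=\lceil6\lceil\log_2T\rceil\ln T\rceil$ layers, each with $b=\lfloor B/M\rfloor\ge4r$ buffer slots and its own independent randomness. Layer $m$ turns the predictions $\hat y^{m-1}$ into $\hat y^m$. We set $\hat y^0=0$ and output $\hat y^M$.

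The *windows of scale $l$* are the consecutive blocks of $2^l$ rounds, the last of which may be shorter. Each layer works at one scale in $\{1,\dots,J\}$. Put $\tau=2^J$.

### 4.1 Scouting

In a window $I$, a layer spends $b-r$ slots on observing some of the runs $\mathcal A_{i,I}$. Let $o_{I,i}\in\{0,1\}$ indicate that run $i$ is observed in full, and let $\pi_{I,i}=\mathbb P[o_{I,i}=1]$. We use one of two rules, each with a common lower bound $\pi\le\pi_{I,i}$.

**Sampling rounds.** Let $\tau$ be the largest power of two not exceeding $\frac b2(2T/b)^{1/(r+1)}$. Draw a uniform subset $Q\subseteq I$ of size $\min\{b-r,|I|\}$ and store its examples as they arrive. Simulate all $K$ runs, and abandon a run when it tries to store an example outside $Q$. If $\mathcal A_{i,I}$ stores $k\le r$ examples, then

$$\pi_{I,i}=\prod_{h=0}^{k-1}\frac{|Q|-h}{|I|-h}\ \ge\ \pi:=\min\Big\{1,\Big(\frac b{2\tau}\Big)^r\Big\}.$$

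For a surviving run, $k$ and hence $\pi_{I,i}$ are known at the end of the window.

**Sampling kernels.** For small $K$, take $J=\lceil\log_2T\rceil$. Give $r$ private slots to each of $\min\{K,\lfloor(b-r)/r\rfloor\}$ kernels drawn uniformly without replacement. Then $\pi_{I,i}\ge\pi:=\min\{1,b/(2rK)\}$.

### 4.2 Challenging the Previous Layer

The other $r$ slots run the base learner for one kernel, called the challenger. We combine its predictions $v$ with the predictions $u$ of the previous layer by exponential weights, giving $v$ prior weight $1/(T+1)$. For the square loss we average predictions, at rate $\eta=1/8$. For the logistic loss we average the probabilities $1/(1+e^{-u_t})$ and $1/(1+e^{-v_t})$, at rate $\eta=1$.

The loss is $\eta$-exp-concave in the averaged quantity. The regret to an expert of prior weight $p$ is therefore at most $\eta^{-1}\ln(1/p)$ [16, Section 3.3]. The combined predictions lie in $\mathcal D$ and satisfy

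$$L_I(\mathrm{Mix}(u,v))\le\min\{L_I(u)+8/T,\ L_I(v)+c\}.\tag{1}$$

### 4.3 Reduction to PEA

We say that kernel $i$ *wins* the window $I$ in layer $m$ if

$$L_I(\hat y^{m-1})-L_I(\mathcal A_{i,I})\ge2c.$$

Let $g_{I,i}$ be the indicator of this event. By (1), a winning challenger saves at least $c$, and any other challenger costs at most $8/T$. The layer therefore tries to maximize its number of wins. Counting wins instead of losses keeps the window length out of the search cost.

**Algorithm 1: layer $m$**

1. Draw $l$ uniformly from $\{1,\dots,J\}$, and set $W_1=\dots=W_K=1$.
2. For each window $I$ of scale $l$:
   - Draw a challenger $i_I$ with probabilities $p_{I,i}\propto W_i$.
   - Predict $\hat y^m=\mathrm{Mix}(\hat y^{m-1},\mathcal A_{i_I,I})$ on $I$, and scout independently.
   - For each observed run $i$, multiply $W_i$ by $1+\pi g_{I,i}/\pi_{I,i}$.
   - Empty the slots of the layer.

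## 5 Applications

### 5.1 General Base Learners

Fix an $(r,c)$-learnable kernel $\kappa_i$ and $f\in\mathbb H_i$. Let $\mathrm{Reg}_m$ be the regret of $\hat y^m$, and let $N=\lceil T/\tau\rceil$. In the next two lemmas we condition on the layers below $m$. Let $V_l$ be the number of windows of scale $l$ that $\kappa_i$ wins against $\hat y^{m-1}$.

**Lemma 1.** $\mathrm{Reg}_{m-1}\le3c\big(N+\sum_{l=1}^JV_l\big)$.

**Lemma 2.** If layer $m$ has scale $l$, then its challengers win at least $V_l/2-(\ln K)/\pi$ windows in expectation.

Large regret thus implies many wins at some scale, and the next layer collects a fraction of them.

**Theorem 1.** Let $4rM\le B\le T$. With the better of the two scouting rules, the cascade is a $B$-buffer algorithm such that, for every $(r,c)$-learnable $\kappa_i$ and every $f\in\mathbb H_i$,

$$\mathbb E[\mathrm{Reg}(f)]=O\Big(c\,\ln T\,\ln K\cdot\min\Big\{(T/b)^{\frac r{r+1}},\ 1+\frac{rK}b\Big\}\Big).$$

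Here $b=\Theta(B/\ln^2T)$, and the implied constant is absolute.

At a slower rate, selection needs no more examples than a single kernel does.

**Theorem 2.** If $\ln K\le T$, there is an $r$-buffer algorithm such that, for every $(r,c)$-learnable $\kappa_i$ and every $f\in\mathbb H_i$,

$$\mathbb E[\mathrm{Reg}(f)]\le10\,cT\Big(\frac{\ln K}T\Big)^{\frac1{r+4}}.$$

The rate in Theorem 1 and the buffer size in Theorem 2 are both optimal.

**Theorem 3 (Lower Bound).** Let $1\le r\le B\le T$ and $D\ge r$. Suppose that

$$n:=2^{-11}\min\Big\{\Big(\frac{rT}B\Big)^{\frac r{r+1}},\ \frac K{B\ln T}\Big\}\ge1,\qquad U\ge2^{14}r\sqrt{D+1}\;T^{1+\frac r{D-r+2}}.$$

There are $K$ kernels of rank at most $D+1$ with the following property. For every $B$-buffer algorithm, there are a sequence, an index $j$ and $f\in\mathbb H_j$ with $\mathbb E[\mathrm{Reg}(f)]\ge n/16$. Moreover:

- (a) If $D=r$, then on this sequence $\kappa_j$ is $(r,r+1)$-learnable by a base learner that does not depend on the algorithm.
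- (b) If $r=1$, the bound also holds for kernels of rank one and $U=1$.
- (c) If instead $B<r$ and $T\ge2^{11}$, the bound and part (a) hold with $K=1$ and $n=T$.

Since $r^{r/(r+1)}\ge r/2$, Theorems 1 and 3 agree up to logarithmic factors when $c=\tilde O(r)$ and $K\ge rT\ln T$. For fixed $r$ they agree for every $K$, at the rate

$$\tilde\Theta\Big(1+\min\big\{K/B,\ (T/B)^{r/(r+1)}\big\}\Big).$$

This answers **Q1**. Theorem 2 and part (c) answer **Q2**.

Randomization is necessary, by a variant of the argument in [17]. Take the $K=B+1$ rank-one kernels $\kappa_i(x,x')=x^{(i)}x'^{(i)}$. In each round, choose $i$ such that no stored instance is $\pm e_i$. A deterministic algorithm predicts the same value on $e_i$ and $-e_i$, so we can present $x_t=y_te_i$ with $y_t\hat y_t\le0$. The most frequently used coordinate then gives regret at least $T/(4(B+1))$.

### 5.2 Kernels of Low Rank

Let $\mathbf K_i$ be the kernel matrix of $\kappa_i$ on the sequence.

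**Lemma 3.** There is a base learner of size $r$ by which $\kappa_i$ is $(r,\ r\ln(3U^2T)+5)$-learnable whenever

$$\min\{\operatorname{rank}\mathbf K_i,\ \log_2\det(\mathbf I+U^4T^2\mathbf K_i)\}\le r.$$

For the square loss this learner keeps $O(r^2)$ scalars. The cascade then keeps $O(Kr^2\ln^2T)$ scalars besides the buffer, whatever the dimension of the instances. For the logistic loss we make no claim of computational efficiency.

For kernels of rank at most $\rho$, with $K\ge\rho T\ln T$ and $4\rho M\le B\le T$, we obtain the following rates. The lower bounds apply once they exceed a constant.

| Rank | $U$ in the lower bound | Lower bound | Upper bound |
|---|---|---|---|
| $\rho=1$ | $1$ | $\Omega(\sqrt{T/B})$ | $\tilde O(\sqrt{T/B})$ |
| fixed $\rho\ge2$ | $T^{O(\rho)}$ | $\Omega((T/B)^{1-1/\rho})$ | $\tilde O((T/B)^{1-1/(\rho+1)})$ |
| $\rho\ge2\ln T+2$ | $T^{O(1)}$ | $\Omega(\rho T/B)$ | $\tilde O(\rho T/B)$ |

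The second row uses Theorem 3 with $D=r=\rho-1$. The third uses $r=\lfloor(\rho-1)/2\rfloor$ and $D=2r$, for which $(rT/B)^{1/(r+1)}\le e$. In every row, one kernel alone admits regret $\tilde O(\rho)$ with $\rho$ examples.

The last two rows use competitors of polynomial norm. Competitors of norm one can also force regret above $\sqrt T$.

**Theorem 4 (Lower Bound for Unit Norm).** Let $T\ge8$, $1\le B\le T$, $K\ge T^4$ and $U=1$. There are $K$ kernels of rank $O(\ln^2T)$ such that, for every $B$-buffer algorithm, some sequence and some $f\in\bigcup_i\mathbb H_i$ satisfy

$$\mathbb E[\mathrm{Reg}(f)]\ge\Omega\Big(\frac{(T/B)^{3/4}}{\ln^2T}\Big)-13.$$

The paper [1] assumes that $\kappa_i(x,x)$ is bounded away from zero. Replacing each hard kernel by $(1+\kappa_i)/2$ meets this assumption and reveals no additional information. The lower bounds for low-rank kernels persist, with the rank increased by one and $U$ multiplied by $\sqrt2$.

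## 6 Conclusion

Memory sharing preserves learnability, but it turns a logarithmic regret into a polynomial one. The optimal exponent is $r/(r+1)$, where $r$ is the number of examples that one kernel needs.

Two questions remain open. When complexity is measured by a fixed rank $\rho\ge2$ instead of by the size of the base learner, we only place the exponent between $1-1/\rho$ and $1-1/(\rho+1)$. For $U=1$ and polylogarithmic rank, we do not know whether the exponent $3/4$ can be attained.

## Appendix

### A.1 Proof of Lemma 1

Start with the $N$ windows of scale $J$. Whenever $\kappa_i$ wins a window, replace it by the one or two windows of the next smaller scale that it contains. A single round cannot be won, because every loss lies in $[0,c]$.

The process therefore ends with a partition of $[T]$ into at most $N+\sum_lV_l$ windows, none of which is won. On each of them,

$$L_I(\hat y^{m-1})<L_I(\mathcal A_{i,I})+2c\le L_I(f)+3c.$$

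Summing over the partition proves the lemma. ∎

### A.2 Proof of Lemma 2

Given the lower layers, all indicators $g_{I,k}$ are deterministic. Put $u_{I,k}=\pi g_{I,k}o_{I,k}/\pi_{I,k}\in[0,1]$. Its mean, given the earlier windows, is $\pi g_{I,k}$.

Window $I$ multiplies the total weight by $1+\sum_kp_{I,k}u_{I,k}$. It multiplies $W_i$ by $1+u_{I,i}\ge2^{u_{I,i}}$. Hence

$$\ln2\sum_Iu_{I,i}\le\ln K+\sum_I\sum_kp_{I,k}u_{I,k}.$$

Taking expectations and dividing by $\pi$ gives $\mathbb E\sum_Ig_{I,i_I}\ge V_l\ln2-(\ln K)/\pi$. ∎

### A.3 Proof of Theorem 1

The layers together store at most $Mb\le B$ examples. By (1),

$$\mathrm{Reg}_m\le\mathrm{Reg}_{m-1}+8-c\sum_Ig_{I,i_I}.$$

Condition on the lower layers, average Lemma 2 over the scale, and apply Lemma 1:

$$\begin{aligned}\mathbb E[\mathrm{Reg}_m\mid\text{lower layers}]&\le\mathrm{Reg}_{m-1}+8+\frac{c\ln K}\pi-\frac c{2J}\sum_lV_l\\&\le\Big(1-\frac1{6J}\Big)\mathrm{Reg}_{m-1}+8+\frac{c\ln K}\pi+\frac{cN}{2J}.\end{aligned}$$

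This holds for either sign of $\mathrm{Reg}_{m-1}$. Both rules have $1\le J\le\lceil\log_2T\rceil$, so $M\ge6J\ln T$. Since $\mathrm{Reg}_0\le cT$, iteration gives

$$\mathbb E[\mathrm{Reg}_M]\le c+48J+3cN+\frac{6Jc\ln K}\pi.$$

When rounds are sampled, the choice of $\tau$ gives $1/\pi\le(2T/b)^{r/(r+1)}$ and $N\le1+2(2T/b)^{r/(r+1)}$. When kernels are sampled, $N=1$ and $1/\pi\le1+2rK/b$. ∎

### A.4 Proof of Theorem 2

Let $\tau=\lfloor(T/\ln K)^{1/(r+4)}\rfloor$, and divide time into $N\le2T/\tau$ windows of length at most $\tau$. In each window $I$, do one of the following.

- With probability $1/\tau$, predict $0$ and scout on a uniform subset of $\min\{r,|I|\}$ rounds, as in Section 4.1.
- Otherwise, draw a kernel $k$ from a distribution $p_I$ and follow $\mathcal A_{k,I}$.

At most $r$ examples are stored. Each run is observed by scouting with probability $\pi_{I,k}\ge\tau^{-r-1}$. The estimate $\hat L_{I,k}=L_I(\mathcal A_{k,I})o_{I,k}/\pi_{I,k}$ is unbiased and has second moment at most $c^2\tau^{r+3}$.

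Let $p_I$ be given by exponential weights at rate $\eta$ on these estimates. They are nonnegative, so the standard potential argument gives

$$\sum_I\sum_kp_{I,k}\hat L_{I,k}-\sum_I\hat L_{I,i}\le\frac{\ln K}\eta+\frac\eta2\sum_I\sum_kp_{I,k}\hat L_{I,k}^2.$$

For the best $\eta$, the expectation of the right side is at most $c\sqrt{2N\tau^{r+3}\ln K}\le2cT/\tau$. The scouting windows add at most $cT/\tau$ in expectation. Finally, $\sum_IL_I(\mathcal A_{i,I})\le L_T(f)+2cT/\tau$. The regret is at most $5cT/\tau$, and the floor costs a factor of at most two. ∎

### A.5 Proof of Theorem 3

**The hard sequences.** An instance consists of $K$ blocks $x^{(i)}$ in the unit ball of $\mathbb R^{D+1}$, and $\kappa_i(x,x')=\langle x^{(i)},x'^{(i)}\rangle$. Take parameters $q,\varepsilon,\beta\in(0,1]$ such that $\bar\omega:=r\varepsilon/\beta\le1/2$. Put $R=2\sqrt{D+1}$.

Independently draw uniform signs $y_t$, bits $a_{t,i}$ of mean $q$, and vectors $z_{t,i}\sim N(0,\mathbf I_D)$. Round $t$ is *active* for $i$ if $a_{t,i}=1$.

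- Under $\mathbb P_0$, let $v_{t,i}=a_{t,i}(z_{t,i},0)$ for all $i$.
- Under $\mathbb P_j$, change only block $j$, to $v_{t,j}=a_{t,j}(z_{t,j},\varepsilon y_t)$.

The instance has blocks $x_t^{(i)}=v_{t,i}\mathbf 1\{\|v_{t,i}\|\le R\}/R$. By Markov's inequality, an active block is nonzero with probability at least $3/4$.

Fix $j$. The *transcript* consists of the algorithm's random seed and, for each round $t$, of

- the label $y_t$, all bits $a_{t,i}$, and all $z_{t,i}$ with $i\ne j$;
- the *view*, which is the list of products $\langle v_{s,j},v_{t,j}\rangle$ for $s\in S_t\cup\{t\}$.

The transcript determines everything the algorithm does.

Let $Z_t=\{s\in S_t:a_{s,j}=1\}$. Call round $t$ *safe* if $|Z_t|<r$ and each $v_{s,j}$ with $s\in Z_t$ has distance at least $\beta$ from the span of the others. Safety is determined by the transcript before round $t$. Let $F_j$ be the event that some round is active for $j$ and unsafe.

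The *gain* of a prediction $u$ is $\ell(0,y_t)-\ell(u,y_t)$. Regret is the competitor's total gain minus the algorithm's. For both losses, every gain is at most $1$, and the prediction $\theta y_t$ gains at least $\theta/4$ for $\theta\in[0,1]$.

**The transcripts are close.** Choose

$$q=n/T,\qquad\beta=T^{-r/(D-r+2)},\qquad\varepsilon=\beta/(2^{13}rT).$$

Since $n\ge1$ and $B\ge r$, we have $T\ge2^{11}$ and $q\le1$. The three terms in Lemma A.1 below satisfy

$$2n\Big(\frac{eBn}{rT}\Big)^r\le2e^r2^{-11(r+1)}\le2^{-11},\qquad\frac{nB\ln T}K\le2^{-11},\qquad T^{r-1}\beta^{D-r+2}=\frac1T\le2^{-11}.$$

We can therefore fix $j$ with $\mathbb P_0(F_j)\le3\cdot2^{-11}$.

Couple the transcripts under $\mathbb P_0$ and $\mathbb P_j$ round by round. Use the same values for everything except the view, and couple the views maximally. On inactive rounds both views are zero. By Lemma A.2, a safe active round creates a first disagreement with probability at most $3\bar\omega$. The total variation distance between the transcripts is thus

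$$\delta\le\mathbb P_0(F_j)+3\bar\omega T\le2^{-9}.$$

**The algorithm's gain.** Let $h(u)$ be $|\ell'(0,1)|\,u$ clipped to $[-1,1]$. By convexity, and since gains are at most $1$, the gain of $u$ is at most $y_th(u)$.

Put $\Gamma=\sum_ta_{t,j}y_th(\hat y_t)$. On rounds inactive for $j$, the label is independent of the prediction. The algorithm's expected gain under $\mathbb P_j$ is therefore at most $\mathbb E_j\Gamma$. Under $\mathbb P_0$ this independence holds on every round, so $\mathbb E_0\Gamma=0$.

We have $|\Gamma|\le\sum_ta_{t,j}$, and this sum has second moment at most $2n^2$ under either law. A maximal coupling of the transcripts and the Cauchy–Schwarz inequality give

$$\mathbb E_j\Gamma\le2\sqrt{2\delta}\,n\le n/8.$$

**The competitor's gain.** Let $f(x)$ be $R/\varepsilon$ times the last coordinate of $x^{(j)}$. Its norm is $R/\varepsilon\le U$. It predicts $y_t$ when $x_t^{(j)}\ne0$, and $0$ otherwise. Its expected gain is at least $3n/16$. Hence $\mathbb E_j[\mathrm{Reg}(f)]\ge n/16$. Some fixed sequence attains this bound, and it can be chosen within any event of probability one.

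**Part (a).** Let $D=r$. The base learner stores the first $r$ examples with a nonzero block. It predicts $0$ on these and on all zero blocks. On a later nonzero block, it computes the quantities $\xi,\zeta,w,\omega$ of Lemma A.2 from the kernel values and the stored labels. Here $k=D$, so $Y=0$, and (A2) gives

$$(\langle w,\xi\rangle-\varepsilon y_t)^2=(1-\omega^2)\zeta.$$

The sign $-y_t$ satisfies this equation only if $\langle w,\xi\rangle=0$. This has probability zero, because $w\ne0$ and $\xi$ has a density.

Almost surely, then, the learner recovers $y_t$ on all such rounds of all intervals. It predicts the endpoint of $\mathcal D$ with that sign and loses at most $1/T$. The first $r$ examples cost at most $1$ each. On zero blocks every competitor also predicts $0$. The regret on any interval is therefore at most $r+1$.

**Part (b).** Use scalar blocks $x_t^{(i)}=v_{t,i}=a_{t,i}z_{t,i}$, where the $z_{t,i}$ are uniform signs. Under $\mathbb P_j$, set $z_{t,j}=y_t$. A round is safe exactly when $Z_t=\emptyset$, and its view is then the same under both laws. Lemma A.1 holds without its last term. The proof above applies with $f(x)=x^{(j)}$.

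**Part (c).** Take $q=1$ and $K=1$. Since $|Z_t|\le B<r$ always holds, only the last term of Lemma A.1 is needed. The rest of the proof is unchanged, with $n=T$. ∎

### A.6 Proof of Lemma 3

Put $\alpha=1/(U^2T)$. While it has space, the learner stores $x_t$ whenever $\kappa_i(x_t,\cdot)$ has distance greater than $\alpha$ from the span of the stored features.

Without a space limit, this rule would store a linearly independent set $Z$, so $|Z|\le\operatorname{rank}\mathbf K_i$. Each successive Schur complement of $\mathbf I+\alpha^{-2}(\mathbf K_i)_{ZZ}$ exceeds $2$, so $2^{|Z|}\le\det(\mathbf I+\alpha^{-2}\mathbf K_i)$. Under the hypothesis, $r$ slots therefore suffice.

Let $\psi_t\in\mathbb R^r$ hold the coordinates of the projection of $\kappa_i(x_t,\cdot)$ in the Gram–Schmidt basis of the stored features, padded with zeros. The basis includes the direction of $x_t$ if $x_t$ is about to be stored. Let $\theta$ hold the coordinates of the projection of $f$ in the final basis. Then

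$$\|\psi_t\|\le1,\qquad\|\theta\|\le U,\qquad|f(x_t)-\langle\theta,\psi_t\rangle|\le U\alpha.$$

For the square loss, replacing $f$ by $\theta$ costs at most $(2U+2)U\alpha T\le4$. Run the Vovk–Azoury–Warmuth forecaster on the features $U\psi_t$. Its regret against $\theta/U$ is at most $1+r\ln(1+U^2T)$ [16, Theorem 11.8]. Clipping to $\mathcal D$ does not increase the loss.

For the logistic loss, take a $(1/T)$-net of the ball of radius $U$ in $\mathbb R^r$, with at most $(3UT)^r$ points. Clip their predictions to $\mathcal D$ and aggregate them as in Section 4.2, with a uniform prior. This costs $r\ln(3UT)$. The projection, the net and the clipping each add at most $1/T$ per round. ∎

### A.7 Proof of Theorem 4

Use the sequences of Section A.5 with $n=T/B$ and

$$q=\frac1B,\quad r=\lceil4\ln T\rceil,\quad D=r+\lceil(r+1)\ln T\rceil,\quad\beta=\frac1e,\quad\varepsilon=\frac{n^{-1/4}}{2er}.$$

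Then $\bar\omega=n^{-1/4}/2$ and $D\ge r+5$. Since $(e/r)^r\le e^{-r}\le T^{-4}$, each term in Lemma A.1 is at most $T^{-2}$. Fix $j$ with $\mathbb P_0(F_j)\le3/T^2$.

By Lemma A.2, the likelihood ratio $\Lambda_y$ of a safe active view has variance at most $22\bar\omega^4\le2/n$. Let $\Pi$ be the product of the ratios $\Lambda_{y_t}$ over the active rounds before the first unsafe active round. Successive conditioning gives $\mathbb E_0\Pi^2\le(1+2q/n)^T\le e^2$. By the Cauchy–Schwarz inequality,

$$\mathbb P_j(F_j)=\mathbb E_0[\Pi\,\mathbf 1_{F_j}]\le5/T.$$

If a label has conditional mean $\mu$, then every prediction has expected gain at most $\mu^2$. For the square loss this is immediate. For the logistic loss, the best gain is the relative entropy to a fair coin, which is at most the $\chi^2$-divergence $\mu^2$.

On inactive rounds, $\mu=0$. On a safe active round, $\mu=(\Lambda_+-\Lambda_-)/(\Lambda_++\Lambda_-)$. Conditionally on the past,

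$$\mathbb E_j\mu^2=\mathbb E_0\frac{(\Lambda_+-\Lambda_-)^2}{2(\Lambda_++\Lambda_-)}\le\mathbb E_0\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le2\sum_{y=\pm}\mathbb E_0(\Lambda_y-1)^2\le\frac8n.$$

Safe active rounds therefore contribute at most $8$ to the expected gain. Unsafe active rounds contribute at most $T\,\mathbb P_j(F_j)\le5$.

Let $f(x)$ be the last coordinate of $x^{(j)}$. It has norm one and expected gain at least $3n\varepsilon/(16R)$. Since $rR=O(\ln^2T)$, this is $\Omega(n^{3/4}/\ln^2T)$. ∎

### A.8 Auxiliary Lemmas

Both lemmas concern the construction in Section A.5, with general parameters.

**Lemma A.1.** For $B\le T$,

$$\frac1K\sum_{j=1}^K\mathbb P_0(F_j)\le2qT\Big(\frac{eBq}r\Big)^r+\frac{qTB\ln T}K+T^{r-1}\beta^{D-r+2}.$$

*Proof.* For $S\subseteq[T]$, let $H(S)$ count the kernels for which at least $r$ rounds of $S$ are active. For a fixed set of size $B$, this count is binomial with $K$ trials and success probability $p\le\binom Brq^r\le(eBq/r)^r$. By Jensen's inequality,

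$$\mathbb E\max_{|S|=B}H(S)\le\ln\sum_{|S|=B}\mathbb Ee^{H(S)}\le B\ln T+2Kp.$$

Since $H$ is monotone, this bounds $\mathbb E_0H(S_t)$ however the buffer is chosen. The bits $a_{t,j}$ are independent of the past. The expected number of pairs $(t,j)$ with $a_{t,j}=1$ and $|Z_t|\ge r$ is thus at most $qT(B\ln T+2Kp)$. This gives the first two terms.

Any other unsafe round requires some $z_{s,j}$ to lie within distance $\beta$ of the span of at most $r-2$ other such vectors. There are at most $T^{r-1}$ choices of indices. For each choice, the distance is the norm of a standard Gaussian vector in dimension $\nu\ge D-r+2$. It is below $\beta$ with probability at most $(2\beta/\sqrt{2\pi})^\nu\le\beta^{D-r+2}$. ∎

**Lemma A.2.** Fix a round $t$ that is active for $j$, with $k=|Z_t|\le D$. Condition on the past and on $y_t=y$. Let $G=CC^\top$ be the Cholesky factorization of the Gram matrix of $(v_{s,j})_{s\in Z_t}$, and let $\mathbf y=(y_s)_{s\in Z_t}$. Define

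$$\xi=C^{-1}\big(\langle v_{s,j},v_{t,j}\rangle\big)_{s\in Z_t},\qquad\zeta=\|v_{t,j}\|^2-\|\xi\|^2,\qquad w=\varepsilon C^{-1}\mathbf y,\qquad\omega=\|w\|.$$

Given the past, the view is equivalent to $(\xi,\zeta)$. Let $X\sim N(0,\mathbf I_k)$ and $Y\sim\chi^2_{D-k}$ be independent. Under $\mathbb P_0$, the pair $(\xi,\zeta)$ has the law of $(X,Y)$. Under $\mathbb P_j$, we have $\omega<1$ and

$$\xi=(\mathbf I-ww^\top)^{1/2}X+\varepsilon yw,\tag{A1}$$

$$\zeta=Y+\Delta,\qquad\Delta=\frac{(\langle w,\xi\rangle-\varepsilon y)^2}{1-\omega^2}.\tag{A2}$$

In particular, both laws depend on the past only through the transcript. If the round is safe, their total variation distance is at most $3\bar\omega$. If also $D\ge r+5$, their likelihood ratio satisfies $\mathbb E_0(\Lambda_y-1)^2\le22\bar\omega^4$.

*Proof.* The null law follows from rotation invariance. Under $\mathbb P_j$, let $A$ be the matrix with rows $z_{s,j}$, $s\in Z_t$. Almost surely,

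$$AA^\top=G-\varepsilon^2\mathbf y\mathbf y^\top=C(\mathbf I-ww^\top)C^\top\succ0.$$

Hence $\omega<1$, and $C^{-1}A=(\mathbf I-ww^\top)^{1/2}O$ for a matrix $O$ with orthonormal rows. Taking $X=Oz_{t,j}$ and $Y=\|z_{t,j}\|^2-\|X\|^2$ gives (A1).

Let $X_1$ and $\xi_1$ be the components along $w$, so that $\xi_1=\sqrt{1-\omega^2}\,X_1+\varepsilon y\omega$. When $k=0$, set both to zero. The other components of $X$ and $\xi$ agree. Therefore

$$\zeta-Y=X_1^2+\varepsilon^2-\xi_1^2=\big(\omega X_1-\varepsilon y\sqrt{1-\omega^2}\big)^2=\frac{(\omega\xi_1-\varepsilon y)^2}{1-\omega^2},$$

which is (A2).

Now let the round be safe. For every $u\in\mathbb R^k$ we have $u^\top Gu\ge\beta^2\|u\|_\infty^2$ and $|u^\top\mathbf y|\le r\|u\|_\infty$. Hence $\omega^2=\varepsilon^2\mathbf y^\top G^{-1}\mathbf y\le\bar\omega^2$. Also $\varepsilon\le\bar\omega\le1/2$.

*Total variation.* The $\chi_1^2$ density is decreasing. A shift by $\Delta$ therefore changes it by $\mathbb P[\chi_1^2\le\Delta]\le\sqrt\Delta$ in total variation. Adding further independent squares cannot increase this distance. Conditioning on $\xi$, the distance between $(\xi,Y+\Delta)$ and $(\xi,Y)$ is at most

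$$\mathbb E_j\sqrt\Delta\le\sqrt{\omega^2+\varepsilon^2}\le2\bar\omega.$$

The relative entropy of $\xi$ to $X$ is $\frac12\big(\varepsilon^2\omega^2-\omega^2-\ln(1-\omega^2)\big)\le\bar\omega^4$. By Pinsker's inequality, replacing $\xi$ by $X$ costs at most another $\bar\omega$.

*Likelihood ratio.* Put $\nu=D-k\ge6$. Dividing the densities and using $\|\xi\|^2-\|X\|^2=\varepsilon^2-\Delta$ gives

$$\Lambda_y=\lambda\Big(1-\frac\Delta\zeta\Big)_+^{(\nu-2)/2},\qquad\lambda=\frac{e^{\varepsilon^2/2}}{\sqrt{1-\omega^2}}\le\sqrt2.$$

Bernoulli's inequality gives $0\le\lambda-\Lambda_y\le\lambda(\nu-2)\Delta/(2\zeta)$. Under $\mathbb P_0$, the variables $\Delta$ and $\zeta$ are independent, with

$$\mathbb E_0\zeta^{-2}=\frac1{(\nu-2)(\nu-4)},\qquad\mathbb E_0\Delta^2\le\frac{3(\omega^2+\varepsilon^2)^2}{(1-\omega^2)^2}\le22\bar\omega^4.$$

Since $\mathbb E_0\Lambda_y=1$, we conclude that

$$\mathbb E_0(\Lambda_y-1)^2\le\mathbb E_0(\lambda-\Lambda_y)^2\le\frac{\lambda^2(\nu-2)}{4(\nu-4)}\,\mathbb E_0\Delta^2\le22\bar\omega^4.\qquad∎$$
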